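# A Doubly Exponential Threshold for Model Search with Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who searches among probability models but forgets old data must compare them on fresh trial periods. Laskey (1992) proposed such a procedure and conjectured that suitably lengthened trials give convergence in probability. This paper determines how much lengthening can achieve. The setting is a finite set of exchangeable models on a finite sample space, none assigning zero probabilities and one correct. Search probabilities are bounded away from zero, and the trial lengths $k_n$ are nondecreasing and unbounded. Forecasts then always converge in probability. When the true sampling distribution has full support, convergence with probability 1 is guaranteed for all model sets if and only if $k_{n+r}\ge k_n^2$ for some $r$ and all large $n$. The lower bound needs only three models on two binary variables. Without full support, every schedule fails to give convergence with probability 1 on some set of three models.

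## 1 INTRODUCTION

The subject of this paper is the price a bounded agent pays for forgetting. An agent who cannot compute a mixture over all her models may keep one model and replace it when a rival fits better. If she also discards old data, she must judge each rival on new observations. How long must she watch a rival if her mistakes are eventually to stop?

Laskey (1992) analyzed two procedures for finite model sets. The first, SR (search and revise), compares models on the entire history, and its forecasts converge to the correct ones with probability 1. The second, SRF (search and revise with forgetting), compares exchangeable models on trial periods of fixed length, and does not converge. Her footnote 8 conjectures that a suitable schedule for lengthening the trials restores convergence in probability.

Later work on neighboring problems does not settle what SRF can achieve. With full memory, selecting the most probable model gives almost sure convergence even for countable classes (Poland and Hutter, 2005). With limited memory, one can compete with the best of many experts (Srinivas et al., 2022; Peng and Rubinstein, 2023), but those regret bounds permit infinitely many large errors. Tests on lengthening blocks can decide between simple hypotheses with finite memory (Cover, 1969). One might expect slow lengthening to serve for SRF too. Indeed, if each model is a single fixed distribution, a Chernoff bound gives almost sure convergence once the length $k_n$ of the $n$th trial satisfies $k_n/\log n\to\infty$.

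For models that learn their parameters, the answer is very different. Under the assumptions of Section 2, I show that Laskey's conjecture holds for every schedule. But to recover the almost sure guarantee of SR, the trial length must be *squared* every bounded number of trials. Neither $2^n$ nor $\exp(n^{100})$ is fast enough. Squaring is also sufficient when the true distribution has full support. Without that restriction, no schedule gives the guarantee.

The examples build on two known ideas. Berk (1966) showed that a misspecified posterior can wander forever between equally good approximations to the truth. Robbins and Siegmund (1970) used mixtures of likelihood ratios to obtain curved boundaries for random walks. Misspecification is also known to make Bayesian inference inconsistent (e.g., Grünwald and Langford, 2007). Here, however, the correct model is in the search space and SR converges, so the failure is due to forgetting.

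## 2 THE FORECASTING PROBLEM

At time $t$ the agent observes $B_t$, forecasts $X_t\in\{-1,+1\}$, and then observes $X_t$ and an auxiliary variable $A_t$. The *record* $S_t=(B_t,X_t,A_t)$ lies in a finite product set. Let $\Theta$ be the set of distributions on records, $\Theta^\circ$ those with full support, and $\Theta_\kappa$ those giving every record probability at least $\kappa$.

The set $\Omega$ of models is finite, and model $\omega$ has prior probability $\alpha_\omega>0$. Each model is exchangeable, so it is a mixture of i.i.d. laws with a mixing distribution $\pi_\omega$ on $\Theta$. No model gives a finite string probability zero; equivalently, $\pi_\omega(\Theta^\circ)>0$. One model, written $*$, is correct: $\theta$ is drawn from $\pi_*$, and the records are i.i.d. with distribution $\theta$. Write $P_\theta$ for probability given $\theta$.

For a sequence of records, let $N_s$ be the vector of counts of the first $s$. Let $f_\omega(N,b)$ be the probability that $\omega$ gives to $X=+1$, given past counts $N$ and $B=b$. The likelihood $\lambda_\omega(s)$ is the product of the probabilities these forecasts assign to $X_1,\dots,X_s$. As in Laskey's equation (11), auxiliary variables inform the forecasts but are not scored. Define the *loss* and the *discrepancy* of $\omega$ by

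$$L_\omega(s)=\log\frac{\lambda_*(s)}{\lambda_\omega(s)},\qquad D_\omega(s)=\sum_{i=0}^{s-1}d_\omega(N_i),\tag{1}$$

where $d_\omega(N)=\max_b\,(f_\omega(N,b)-f_*(N,b))^2$.

A *schedule* is a nondecreasing unbounded sequence of positive integers $k_n$. Trial $n$ consists of $k_n$ records and ends at time $t_n=k_1+\dots+k_n$. SRF starts from any current model and proceeds as follows.

- Before each trial, the agent draws an alternate model. The search distribution may depend on the past, but gives every model probability at least a fixed $\mu>0$.
- She computes the score $\alpha_\omega\lambda_\omega(k_n)$ of both models from that trial's records alone. The alternate displaces the current model if its score is higher. The model she keeps is the *winner* of the trial.
- Her forecast is $p_t=f_\omega(N,B_t)$, where $\omega$ is the current model. Here $N$ counts all records since the start of the trial in which $\omega$ displaced its predecessor, or since time 1 if it has none.

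Her error is

$$\mathrm{err}_t=|p_t-\theta(+1\mid B_t)|.\tag{2}$$

Given the whole history, the correct model has error tending to zero almost surely, by posterior consistency (Freedman, 1963). So does the mixture over $\Omega$ (Laskey, 1992, Corollary 2). Thus $\mathrm{err}_t\to0$ means that the agent comes to agree with the larger-world model she cannot compute.

## 3 SEARCH AND REVISION WITH LENGTHENING TRIALS

### 3.1 CONVERGENCE IN PROBABILITY

The first result confirms Laskey's conjecture. All proofs appear in the Appendix.

*Theorem 1*: For every schedule, $\mathrm{err}_t\to0$ in probability.

This leaves open whether large errors ever stop. The relevant condition turns out to be

$$\text{there is an } r \text{ such that } k_{n+r}\ge k_n^2 \text{ for all large } n.\tag{3}$$

Condition (3) forces doubly exponential growth. It holds, for example, for $k_n=\lceil\exp(1.01^n)\rceil$.

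### 3.2 FAILURE OF SLOWER SCHEDULES

In the examples there is no variable $B$, and under the true distribution $\theta_0$ the variables $X$ and $A$ are independent fair signs. The correct model always forecasts $1/2$. It has two rivals.

The *wanderer* $W$ forecasts badly during short stretches that recur forever. It is very unlikely to win a long trial against the correct model.

The *gateway* $G$ is asymptotically correct, and beats the correct model in long trials with probability bounded away from zero. But at certain sample sizes $T_1,T_2,\dots$ it has a small probability $q_j$ of suffering a loss of order $T_j$.

An agent who remembers runs the risk $q_j$ once. An agent who forgets runs it again in every trial longer than $2T_j$. If many more than $1/q_j$ such trials pass before the wanderer's own loss reaches order $T_j$, the wanderer is likely to displace the gateway in one of them. The next lemma makes this precise.

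*Lemma 2*: Let $A$ range over $\{-1,1\}$ or $\{-1,0,1\}$, and let the correct model always forecast $1/2$. Fix a schedule and $\varepsilon>0$. Suppose that, under $P_{\theta_0}$, a model $W$ has these properties:

(a) its forecasts are bounded away from 0 and 1;

(b) the probability that $|f_W(N_s)-1/2|>\varepsilon$ for some $s\in[k_n,2k_n)$ tends to 1;

(c) for every $r$, $\ \liminf_n E\,D_W(k_{n+r})/k_n=0$.

Then there is a model $G$ such that SRF on $\{*,G,W\}$ has $\mathrm{err}_t>\varepsilon$ infinitely often, $P_{\theta_0}$-almost surely. This holds for all priors $\alpha$ and all search distributions allowed in Section 2.

There is a wanderer with expected discrepancy $O(k^{2/3})$ after $k$ records. It gives the lower bound.

*Theorem 3*: Suppose (3) fails. There are three models on records $(X,A)\in\{-1,1\}^2$, with mixing distributions supported in $\Theta_{1/200}$, for which

$$\mathrm{err}_t>1/3\ \text{ infinitely often, with probability 1,}\tag{4}$$

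for all priors $\alpha$ and all allowed search distributions. A single set of three models serves for any given countable family of schedules violating (3).

### 3.3 DOUBLY EXPONENTIAL SCHEDULES

A wanderer with much shorter bad stretches would defeat faster schedules. When $\theta$ has full support, there is no such model. Roughly, an exchangeable model that risks one error after $k$ records runs a comparable risk of a number of errors polynomial in $k$.

Given $\theta$ and $\varepsilon$, call a count vector $N$ *bad* for $\omega$ if $|f_\omega(N,b)-\theta(+1\mid b)|>\varepsilon$ for some $b$. Write $|w|$ for the total of a count vector $w$.

*Lemma 4*: Let $\theta\in\Theta^\circ$ lie in the support of $\pi_*$, and let $\varepsilon>0$. There is a constant $C$ with the following property. For $k\le k'$, the $P_\theta$-probability that $N_s+w$ is bad for $\omega$, for some $s\in[k,k']$ and some count vector $w$ with $|w|\le k^{1/8}$, is at most

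$$C\,P_\theta\big[D_\omega(2k')-D_\omega(k)\ge k^{1/8}\big]+Ck^{-1/4}.\tag{5}$$

Under (3), only boundedly many trials have lengths between $T$ and $T^8$. A loss of size $T$ can therefore shelter a wanderer for only a few trials. Carrying this through chains of successive gateways gives the converse of Theorem 3.

*Theorem 5*: If (3) holds, then $\mathrm{err}_t\to0$ almost surely on the event $\theta\in\Theta^\circ$.

*Corollary 6*: A schedule gives $\mathrm{err}_t\to0$ with probability 1 for every model set with $\pi_*(\Theta^\circ)=1$ if and only if it satisfies (3).

## 4 STRUCTURAL ZEROS

Lemma 4 requires every record to be possible under $\theta$. Suppose instead that some value of the auxiliary variable never occurs, although no model rules it out in advance. A wanderer can then make an arbitrarily late error at an expected cost that does not grow with the time of the error.

*Theorem 7*: For every schedule and every $\delta>0$, there are three models, on records with at most six values, such that $\mathrm{err}_t>1/500$ infinitely often with probability at least $1-\delta$. This holds for all priors $\alpha$ and all allowed search distributions.

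In the full generality of Section 2, then, no schedule upgrades Theorem 1 to almost sure convergence. These lower bounds concern SRF in the worst case, and they use purpose-built mixing distributions with countably many atoms. They do not show that familiar parametric models need such long trials.

## A APPENDIX: PROOFS OF RESULTS

The letters $c,C$ denote positive constants that may change from line to line. Represent the search by i.i.d. *labels*, one per trial, independent of $\theta$ and the records. A label names each model with probability $\mu$, and that model becomes the alternate. If it names none, the alternate is drawn from the remainder of the search distribution.

### A.1 CONVERGENCE IN PROBABILITY

*Proof of Theorem 1*: Under the correct model, $\lambda_\omega(s)/\lambda_*(s)$ is a positive martingale, so it has a finite limit. Permuting finitely many records changes only finitely many of its factors, all positive. By the Hewitt–Savage law, for almost every $\theta$ the limit is positive with $P_\theta$-probability 0 or 1. Let $\Omega_\theta$ be the set of models for which this probability is 1. It contains $*$.

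For $\omega\in\Omega_\theta$ the factors tend to 1, so $f_\omega(N_s,B_{s+1})-f_*(N_s,B_{s+1})\to0$. Under $P_\theta$, $B_{s+1}$ is independent of the past. The conditional Borel–Cantelli lemma and the consistency of $*$ give, almost surely,

$$f_\omega(N_s,b)\to\theta(+1\mid b)\quad\text{whenever }\theta(b)>0.\tag{A-1}$$

The probability that some model outside $\Omega_\theta$ scores at least as high in trial $n$ as some model inside tends to zero. Let $x_n$ be the probability that the current model in trial $n$ is outside $\Omega_\theta$. Then $x_{n+1}\le(1-\mu)x_n+o(1)$, so $x_n\to0$.

At a fixed time $t$ in trial $n$, the forecast uses the counts of the last $s$ records for some $s\ge k_{n-1}$. By time reversal, these counts, as $s$ varies, have the joint law of $(N_s)_{s<t}$. Hence

$$P_\theta[\mathrm{err}_t>\varepsilon]\le x_n+\sum_{\omega\in\Omega_\theta}P_\theta\Big[\sup_{s\ge k_{n-1}}\ \max_{b:\,\theta(b)>0}|f_\omega(N_s,b)-\theta(+1\mid b)|>\varepsilon\Big].$$

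This tends to zero by (A-1). Integrate over $\theta$. ∎

### A.2 THE LOWER BOUND

Here all probabilities are under $P_{\theta_0}$. Let $U_s=\sum_{i\le s}X_i$ and $V_s=\sum_{i\le s}A_i$. Define distributions on $\{-1,1\}^2$ by

$$\phi[y,z](x,a)=\frac{e^{yx+za}}{4\cosh y\cosh z}.$$

The forecast of $\phi[y,z]$ is $(1+\tanh y)/2$.

*Proof of Lemma 2*:

**Step 1: loss and discrepancy.** For a forecast $f$,

$$\tfrac12\big(\sqrt{2f}+\sqrt{2(1-f)}\big)\le1-\tfrac12(f-\tfrac12)^2.$$

So $\exp((D_\omega-L_\omega)/2)$ is a supermartingale for any model, and

$$P\big[\sup_s\,(D_\omega(s)-L_\omega(s))\ge x\big]\le e^{-x/2}.\tag{A-2}$$

By (b), $D_W\to\infty$ almost surely, and hence $L_W\to\infty$. By (a), $EL_W(k)\le C\,ED_W(k)$. With (A-2) this gives

$$E\max\{L_W(k),0\}\le C\,ED_W(k)+2.\tag{A-3}$$

**Step 2: the gateway.** Take integers $T_j\ge9$ tending to infinity, to be fixed in Step 4. Define $\zeta_j\in(0,1)$ by $\log\cosh\zeta_j=T_j^{-1/2}$. Let $\pi_G$ have an atom of weight 1 at $\phi[0,1]$ and, for $j\ge1$, an atom of weight $\exp(-10j\sqrt{T_j})$ at $\phi[1,-\zeta_j]$, and normalize. If $A$ has three values, modify each atom by independently resetting $A$ to 0 with probability $1/2$. This changes no posterior weight or forecast on data without zeros.

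The posterior log odds of atom $j$ against $\phi[0,1]$ are

$$U_s-(1+\zeta_j)V_s-\beta_j(s),\qquad \beta_j(s)=s/\sqrt{T_j}+10j\sqrt{T_j}.\tag{A-4}$$

The forecast exceeds $1/2$ by $(\tanh1)/2$ times the posterior mass of the atoms $j\ge1$. So one step increases $L_G$ by at most twice the sum of the odds.

**Step 3: the gateway often wins.** The walk $U_s-(1+\zeta_j)V_s$ has sub-Gaussian steps with variance parameter at most 5. By the exponential maximal inequality, it ever reaches $\beta_j(s)/2$ with probability at most $e^{-j}$. So with probability at least $1-\sum_je^{-j}>0.4$, the odds are at most $e^{-\beta_j(s)/2}$ for all $j$ and $s$. These bounds are summable over $j$ and $s$.

Suppose the data begin with $I$ records $(+1,-1)$ followed by $J$ records $(+1,+1)$. In the first part all odds increase, so $L_G$ falls by at least $cI$. In the second part $L_G$ does not rise. The whole prefix multiplies the $j$th odds by at most $e^{3I-\zeta_jJ}$.

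Apply the previous bound to the records after the prefix. By dominated convergence, if $J$ is large enough given $I$, all later odds sum to at most 1 with conditional probability at least $0.4$. In that case $L_G\le2-cI$ ever after. Choose $I$ large enough to overcome the priors $\alpha$, and recall that $L_W\to\infty$. It follows that there is $q_0>0$ such that, in every sufficiently long trial, $G$ has the strictly highest of the three scores with probability at least $q_0$.

**Step 4: the gateway sometimes collapses.** By Donsker's theorem there is $q_j>0$, depending only on $j$, such that for all large $T$

$$P\big[U_s\ge(10j+2)\sqrt T\text{ and }V_s\le0\text{ for all }s\in[T,2T]\big]\ge2q_j.$$

On this event with $T=T_j$, (A-4) is nonnegative throughout $[T_j,2T_j]$. There the forecast exceeds $1/2$ by more than $1/6$, so $D_G(2T_j)\ge T_j/36$.

Put $r_j=3\lceil1/q_j\rceil$. Using (b) and (c), choose $n_j>n_{j-1}+r_{j-1}$ large and set $T_j=\lfloor k_{n_j}/2\rfloor$. The choice can be made so that, for each $n\in[n_j,n_j+r_j]$, the following events have total probability at most $q_j$:

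- $D_G(k_n)-L_G(k_n)\ge T_j/36-T_j/50$, which is controlled by (A-2);
- $L_W(k_n)\ge T_j/100$, which is controlled by (A-3) and Markov's inequality;
- the event in (b) fails.

None of these estimates depends on the other $T_i$. So for these $n$, with probability at least $q_j$, the event in (b) occurs and $L_G(k_n)-L_W(k_n)\ge T_j/100$.

**Step 5: conclusion.** Divide trials $n_j,\dots,n_j+r_j-1$ into consecutive triples. Call a triple successful if:

- its first label is $G$, and $G$ has the strictly highest score in its first trial;
- its second label is $W$, and the event of Step 4 occurs for the records beginning with its second trial.

For large $j$ the margin $T_j/100$ overcomes the priors. Success then means that $G$ wins the first trial, $W$ displaces it in the second, and $W$ errs by more than $\varepsilon$ in the third. Successes of distinct triples are independent. For large $j$, each of the $\lceil1/q_j\rceil$ triples succeeds with probability at least $\mu^2q_0q_j$. By the second Borel–Cantelli lemma, infinitely many succeed. ∎

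*Proof of Theorem 3*: Let $\pi_*$ be the point mass at $\theta_0$. For $i\ge0$ put $z_i=1+1/(i+1)$. Let $\phi_i=\phi[0,z_i]$ for even $i$, and $\phi_i=\phi[z_i,0]$ for odd $i$. For $i\ge1$ put

$$\Delta_i=\log\cosh z_{i-1}-\log\cosh z_i\ge c/i^2.$$

Define switching times, for $m\ge1$, by

$$s_{2m-1}=2^m-\tfrac14\,2^{2m/3},\qquad s_{2m}=2^m+\tfrac14\,2^{2m/3}.$$

They satisfy $s_l-s_{l-1}\ge c\,2^{l/3}$. Let

$$F_i(s)=\sum_{l=1}^i\Delta_l\,(s-s_l),\tag{A-5}$$

and let $\pi_W$ give $\phi_i$ weight proportional to the summable sequence $e^{F_i(0)}$. The posterior weight of $\phi_i$ is proportional to $\exp(F_i(s)+z_iV_s)$ for even $i$, and to $\exp(F_i(s)+z_iU_s)$ for odd $i$.

Suppose $s$ is large and lies in $[s_i,s_{i+1}]$, at distance at least $s^{0.6}$ from both ends. Then $i=O(\log s)$, and for all $l\ne i$,

$$F_l(s)\le F_i(s)-c\,s^{0.6}/\log^2s.$$

For $l\ge i+2$ one may subtract a further $\Delta_l(s_l-s_{l-1})$ on the right, and $\sum_l\exp(-\Delta_l(s_l-s_{l-1}))<\infty$. Except with probability $4\exp(-s^{0.1}/2)$, both $|U_s|$ and $|V_s|$ are at most $s^{0.55}$. In that case $\phi_i$ has posterior probability at least $1-1/s$.

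At $s=2^m$ the leading atom is odd, and $(\tanh1)/2>1/3$. Every interval $[k,2k)$ contains a power of two, so (b) holds with $\varepsilon=1/3$. Property (a) is clear.

Only $O(k^{2/3})$ values $s\le k$ lie in an interval $[s_i,s_{i+1}]$ with odd $i$, or within $s^{0.6}$ of a switching time. Even atoms forecast $1/2$, so $ED_W(k)=O(k^{2/3})$.

If $k_{n+r}>k_n^{5/4}$ held for some $r$ and all large $n$, then (3) would hold with $4r$. So for every $r$ there are infinitely many $n$ with $k_{n+r}\le k_n^{5/4}$. For these, $ED_W(k_{n+r})=O(k_n^{5/6})$. This gives (c), and Lemma 2 applies. All atoms used lie in $\Theta_{1/200}$.

Finally, $W$ does not depend on the schedule. Given countably many schedules, assign infinitely many indices $j$ to each, and choose $T_j$ in Step 4 using the schedule assigned to $j$. ∎

### A.3 THE UPPER BOUND

Fix $\theta\in\Theta^\circ$ in the support of $\pi_*$. Unless stated otherwise, probabilities are under $P_\theta$. Constants may depend on $\theta$, $\varepsilon$, the models, their priors and the schedule.

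Each $\pi_\omega$ charges some $\Theta_\kappa$. So there is $c_0$ such that every model gives every string of length $s$ probability at least $e^{-c_0s}$. Let $\beta$ be half the smallest coordinate of $\theta$, and choose a rational $\kappa\in(0,\beta)$ with $\kappa^\beta\le e^{-c_0-1}$. If every record has relative frequency at least $\beta$ in $N$, any $\phi\notin\Theta_\kappa$ has likelihood at most $\kappa^{\beta|N|}$. For such $N$,

$$\pi_\omega(\Theta_\kappa\mid N)\ge1-e^{-|N|}\quad\text{for all }\omega.\tag{A-6}$$

In particular, every model then gives each possible next record probability at least $\kappa/2$.

*Lemma 8*: (i) Given the first $h$ records, the law of $(N_s)_{s\ge k}$ is within $Ch/\sqrt k$ of its unconditional law in total variation. (ii) For a count vector $v$, the laws of $(N_s+v)_{s\ge k}$ and $(N_{s+|v|})_{s\ge k}$ are within $C|v|/\sqrt k$.

*Proof*: Compare $N_k+v$ and $N_k+v'$ for distinct unit count vectors $v,v'$. Given the counts of all other records, this compares a binomial law on some number $m$ of trials with its unit shift. By unimodality the distance is the largest binomial probability, which is at most $C/\sqrt{m+1}$. Averaging over $m$ gives $C/\sqrt k$.

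By the triangle inequality, the distance is at most $C|v|/\sqrt k$ whenever $|v|=|v'|$. Average over multinomial $v'$ and use the same later records in both processes. This gives (ii). With $k-h$ in place of $k$ it gives (i), which is trivial if $h>k/2$. ∎

*Proof of Lemma 4*: We may assume $k$ is large. There is $\eta\in(0,\beta)$ with the following property, distances being in the maximum norm.

(†) Let $\phi_0\in\Theta_\kappa$. Suppose a distribution on $\Theta$ gives mass at least $c$ to the $\eta$-ball about $\phi_0$, and is updated on $m$ records whose frequency vector lies in that ball. If $m$ exceeds a bound depending on $c$, the resulting forecasts are within $\varepsilon/8$ of $\phi_0(+1\mid b)$.

To see this, choose $\rho<\kappa/2$ so that conditional probabilities vary by at most $\varepsilon/16$ on the $\rho$-ball about any such $\phi_0$. For frequencies $\nu$, the likelihood is proportional to $\exp(-m\,\mathrm{KL}(\nu\|\phi))$. The divergence is $O(\eta^2)$ on the $\eta$-ball. By Pinsker's inequality it is at least a constant times $\rho^2$ outside the $\rho$-ball. For small $\eta$, the posterior mass outside the $\rho$-ball therefore decays exponentially in $m$.

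Except with probability $Ce^{-ck}$, the frequencies of $N_s$ are within $\eta/2$ of $\theta$ for all $s\ge k$. Assume this, and suppose $N=N_s+w$ is bad at $b$. The forecast is the posterior average of $\phi(+1\mid b)$ reweighted by $\phi(b)$, with normalizing constant at least $\kappa/2$. Together with (A-6), this shows that the compact set

$$\{\phi\in\Theta_\kappa:\ |\phi(+1\mid b)-\theta(+1\mid b)|\ge\varepsilon/2\}$$

has posterior mass at least $\kappa\varepsilon/8$. Fix in advance a finite cover of this set by $\eta$-balls centered in it. One ball, with center $\phi_0$, has posterior mass at least $c$.

Let $v$ be a count vector of total $\lfloor k^{1/4}\rfloor$ that is within 1 of $|v|\phi_0$ in each coordinate. For $0\le i\le k^{1/5}$,

$$N_{s+i}+v=N+(v-w+N_{s+i}-N_s).$$

The vector in parentheses is nonnegative, has total at least $|v|/2$, and has frequencies within $\eta$ of $\phi_0$. By (†), $f_\omega(N_{s+i}+v,b)$ is within $\varepsilon/8$ of $\phi_0(+1\mid b)$. By (†) applied to $\pi_*$ and $\theta$, $f_*(N_{s+i}+v,b)$ is within $\varepsilon/8$ of $\theta(+1\mid b)$. Hence

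$$\sum_{k\le l\le k'+k^{1/5}}d_\omega(N_l+v)\ge k^{1/5}\varepsilon^2/16\ge k^{1/8}.$$

By Lemma 8(ii), this event has probability at most $P[D_\omega(2k')-D_\omega(k)\ge k^{1/8}]+Ck^{-1/4}$. Sum over the finitely many pairs $(b,\phi_0)$. ∎

*Lemma 9*: For $\pi_*$-almost every $\theta\in\Theta^\circ$ there is $C_1\ge1$ with the following property. Let $K(t)$ be the least positive integer $K\ge-\log\min_\omega\alpha_\omega$ such that

$$D_\omega(s)/C_1-K\le L_\omega(s)\le C_1D_\omega(s)+K\quad\text{for all }\omega\text{ and all }s\le t.$$

Then $K(t)\le Ct$ for $t\ge1$, and $E_\theta K(\infty)<\infty$.

*Proof*: The absolute increments of $L_\omega$ up to time $s$ sum to at most $2c_0s$, and $D_\omega(s)\le s$. This gives the first claim.

For rational $\rho\in(0,1)$, call a step regular if every model gives every possible next record probability at least $\rho$. At a regular step, let $x$ and $d$ be the increments of $L_\omega$ and $D_\omega$. Then $|x|\le\sqrt d/\rho$. Under the correct model, not conditioned on $\theta$, the conditional mean of $x$ lies between $2\rho d$ and $d/\rho^2$, by the Pinsker and chi-square bounds.

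Let $L',D'$ be the sums over regular steps. For small $\gamma>0$, expanding the exponential shows that

$$\exp\big(\gamma(\rho D'-L')\big)\quad\text{and}\quad\exp\big(\gamma(L'-2D'/\rho^2)\big)$$

are supermartingales under the correct model. The suprema of the exponents have exponential tails, and so finite means. They therefore have finite $P_\theta$-means for almost every $\theta$, simultaneously for all rational $\rho$.

Take $\rho=\kappa/2$ and $C_1=2/\rho^2$. By (A-6), all steps are regular after the last time some frequency is below $\beta$. That time has finite $P_\theta$-mean by Hoeffding's inequality. The irregular steps contribute at most linearly in that time. ∎

*Proof of Theorem 5*: Fix $\varepsilon>0$ and a $\theta$ for which Lemmas 4 and 9 hold. Put $R=4r$. By (3), every negative power of $k_n$ is summable. For large $n$ we have $t_n\le nk_n\le k_n^2$, and therefore

$$t_{n-R}\le k_n^{1/8}.\tag{A-7}$$

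Only trials beyond a large fixed index $m_0$ are considered. The *head* of trial $n$ is its first $h_n=k_{n-R}$ records. A superscript $(n)$ marks a quantity computed from trial $n$. Since $K$ is integer valued and nondecreasing,

$$\sum_nP[K(k_n)>K(h_n)]\le R\,EK(\infty)<\infty.$$

So almost surely

$$K^{(n)}(k_n)=K^{(n)}(h_n)\quad\text{for all large }n.\tag{A-8}$$

**Step 1: alarms.** For $u\ge1$, say that $(\omega,u)$ *raises an alarm* in trial $n$ if either of the following occurs.

1. $D^{(n)}_\omega(k_n)-D^{(n)}_\omega(h_n)>u$.
2. For some $m\in[n-R,n-1]$ and some forecast time in trial $n$, the counts since the start of trial $m$, plus some count vector $w$ with $|w|\le k_{n-1}^{1/8}$, are bad for $\omega$.

If $\omega$ is current in trial $n$ and errs by more than $\varepsilon$, the second event occurs. This is because, by (A-7), any records it uses from before trial $n-R$ can be put into $w$.

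Define

$$y_l(\omega,u)=E\min\{1,\ (D_\omega(k_l)-D_\omega(k_{l-1}))/u\}.$$

Then $P[D_\omega(k_{n+R})-D_\omega(k_{n-R})\ge u]\le\sum_{|l-n|\le R}y_l(\omega,u)$. This bounds the first event. For the second, apply Lemma 4 with $k=k_{n-1}$ and $k'=t_n$, noting that $2t_n\le k_{n+R}$.

An alarm depends on earlier trials only through the total counts of trials $n-R,\dots,n-1$. By Lemma 8(i), conditioning on the head of trial $m$ changes the law of its total by at most $Ck_m^{-3/8}$. Thus, given the heads of any earlier trials, an alarm has probability at most

$$C\sum_{|l-n|\le R}y_l(\omega,u)+Ch_n^{-1/4}+\mathbf 1\{k_{n-1}<u^8\}.\tag{A-9}$$

**Step 2: chains.** Let $\langle x\rangle$ be the least power of two that is at least $x$, and put $M=\langle5C_1^2\rangle$. A *chain* consists of models $\omega_0=*,\omega_1,\dots,\omega_j$, with $1\le j\le|\Omega|$, and trials $n_1<\dots<n_{j+1}$. Its thresholds are $u_0=1$ and

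$$u_i=M\Big\langle\max\big\{u_{i-1},\ D^{(n_i)}_{\omega_{i-1}}(h_{n_i}),\ K^{(n_i)}(h_{n_i})\big\}\Big\rangle,\qquad1\le i\le j.$$

*Link $i$ holds* if $D^{(n_i)}_{\omega_i}(h_{n_i})\le u_i$. The chain *fires* if all $j$ links hold and $(\omega_j,u_j)$ raises an alarm in trial $n_{j+1}$. Firing depends on the records only, and the links and thresholds depend only on heads.

Fix the models and offsets $0=g_1<\dots<g_{j+1}=g$, and let $n_i=m+g_i$. Step 4 will show that

$$\sum_{m\ge m_0}P[\text{the chain fires}]\le Cg^j,\tag{A-10}$$

with $C$ independent of the offsets.

**Step 3: (A-10) implies the theorem.** Call a chain *uninterrupted* if no trial strictly between $n_1$ and $n_{j+1}$ has label $*$. This has probability $(1-\mu)^{g-1}$, independently of firing. There are at most $g^{j-1}$ choices of offsets with a given $g$. So the expected number of uninterrupted chains that fire is finite.

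Suppose an error larger than $\varepsilon$ occurs in a late trial $n$. Let $n_1$ be the last earlier trial with label $*$. Almost surely $n_1\to\infty$ as $n\to\infty$.

Build a chain backward from the current model. Take the first trial in $[n_1,n)$ that this model won. If that trial is not $n_1$, repeat with the model it displaced there. In forward order this gives distinct models $\omega_1,\dots,\omega_j$ and trials $n_1<\dots<n_j<n_{j+1}=n$. In trial $n_i$, model $\omega_i$ scores at least as high as $\omega_{i-1}$. Lemma 9 then gives

$$D^{(n_i)}_{\omega_i}(k_{n_i})\le C_1^2\big(D^{(n_i)}_{\omega_{i-1}}(k_{n_i})+3K^{(n_i)}(k_{n_i})\big).$$

By (A-8), link 1 holds, because $D_*=0$. Likewise link $i>1$ holds unless $(\omega_{i-1},u_{i-1})$ raises an alarm in trial $n_i$. The error itself raises an alarm in trial $n$. Cutting the chain at its first alarm yields an uninterrupted chain that starts at $n_1$ and fires. Almost surely there are only finitely many such chains, and hence only finitely many errors larger than $\varepsilon$.

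**Step 4: proof of (A-10).** After applying (A-9), the $m$th term depends only on the joint law of $j$ independent heads. We may therefore realize the heads, for all $m$ at once, as initial segments of $j$ independent infinite record sequences.

Let $\mathcal F_m$ be generated by the first $h_{m+g_i}$ records of sequence $i$, for $i\le j$. Write $D^i_\omega[m]$ and $K^i[m]$ for the quantities computed from that segment. These, the thresholds $u_i[m]$ and the links are adapted to $\mathcal F_m$. For fixed $(\omega,u)$ put

$$Y^i_m=\min\{1,\ (D^i_\omega[m]-D^i_\omega[m-1])/u\}.$$

By Lemma 8(i), $E[Y^i_{m+R+1}\mid\mathcal F_m]$ is within $Ck_m^{-3/8}$ of $y_{m+g_i+1}(\omega,u)$. Take stopping times $m_0\le\tau\le\sigma\le\infty$, multiply by $\mathbf 1\{\tau\le m<\sigma\}$, and sum. Shifting an interval of summation by $l$ changes a sum of terms in $[0,1]$ by at most $l$. This gives an approximate form of Wald's identity: each of

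$$E\sum_{\tau\le m<\sigma}Y^i_m\qquad\text{and}\qquad E\sum_{\tau\le m<\sigma}y_m(\omega,u)\tag{A-11}$$

is at most the other plus $Cg\,P[\tau<\infty]$.

For a power of two $u$, let $\tau_{i,u}$ be the first $m\ge m_0$ at which links $1,\dots,i-1$ hold and $u_i[m]=u$. Let $\sigma_{i,u}$ be the first $m\ge\tau_{i,u}$ with $D^i_{\omega_i}[m]>u$. Put $I_{i,u}=[\tau_{i,u},\sigma_{i,u})$. Since discrepancy is nondecreasing, $I_{i,u}$ contains every $m$ at which links $1,\dots,i$ hold and $u_i[m]=u$.

For the pair $(\omega_i,u)$, the sum of $Y^i_m$ over $I_{i,u}$ is at most 1. Applying (A-11) to sequence $i$, and then to sequence $i+1$ if $i<j$, gives

$$E\sum_{m\in I_{i,u}}y_m(\omega_i,u)\le Cg\,P[\tau_{i,u}<\infty],\qquad E\sum_{m\in I_{i,u}}Y^{i+1}_m\le Cg\,P[\tau_{i,u}<\infty].\tag{A-12}$$

Let $H_i=\sum_uP[\tau_{i,u}<\infty]$. Since $u_1[m]=M\langle K^1[m]\rangle$, we have $H_1\le EK(\infty)$.

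Suppose links $1,\dots,i$ hold at $m$ and $u_i[m]=u$. Then $u_{i+1}[m]/M$ equals either $\langle K^{i+1}[m]\rangle$ or $\langle\max\{u,D^{i+1}_{\omega_i}[m]\}\rangle$. The first expression takes at most $K^{i+1}[\infty]$ values in all. For the second to increase twice, $D^{i+1}_{\omega_i}$ must grow by more than $u$. So it takes at most $2+2\sum_{m\in I_{i,u}}Y^{i+1}_m$ values on $I_{i,u}$. By (A-12),

$$H_{i+1}\le EK(\infty)+CgH_i,\qquad\text{and so}\qquad H_j\le Cg^{j-1}.$$

It remains to sum (A-9), with $n=m+g$ and $(\omega,u)=(\omega_j,u_j[m])$, over those $m$ at which all links hold. The middle term contributes at most $C$. For the other two terms, group the indices by the value $u$, so that $m\in I_{j,u}$. By (A-12) and a shift of indices, the first term contributes at most $Cg\,P[\tau_{j,u}<\infty]$ in expectation.

For the last term, the bounds $D_\omega(s)\le s$ and $K(s)\le Cs$ give $u\le Ck_{n-1}$. So the indicator is nonzero only when $u/C\le k_{n-1}<u^8$. By (3), the number of such $n$ is bounded uniformly in $u$. This term therefore contributes at most $C\,P[\tau_{j,u}<\infty]$.

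Summing over $u$ gives $C+CgH_j\le Cg^j$, which is (A-10). ∎

### A.4 STRUCTURAL ZEROS

*Proof of Theorem 7*: If (3) fails, use Theorem 3. So assume (3), and let $A$ range over $\{-1,0,1\}$. Let $\pi_*$ put mass $1-\delta$ on $\theta_0$ and mass $\delta$ on the uniform distribution. Its forecast is always $1/2$. It suffices to construct a wanderer for Lemma 2, working under $P_{\theta_0}$.

For $i\ge0$ put $\psi_i=2+1/(i+1)$. For $a=\pm1$ define

$$\phi_i(x,a)=\begin{cases}\frac14e^{2a-\psi_i}&i\text{ even,}\\[2pt]\frac14e^{2xa-\psi_i}&i\text{ odd,}\end{cases}\qquad\chi_i(x,a)=\sqrt{\phi_{i-1}(x,a)\,\phi_i(x,a)}\quad(i\ge1).$$

Each has total mass less than 1. Split the remainder equally between the two records with $a=0$. Every $\phi_i$ forecasts $1/2$. The forecast of $\chi_i$ exceeds $1/2$ by $\frac12e^{-(\psi_{i-1}+\psi_i)/2}\sinh^21$, which lies between $1/30$ and $1/10$. So (a) holds for any mixture of these atoms.

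Let $s_1<s_2<\dots$ be the powers of $3/2$ that lie in some interval $[1.2k_n,1.8k_n]$. Each such interval contains one or two of them. By (3), only $O(n)$ of them are at most $2k_n$. Put $\Delta_i=\psi_{i-1}-\psi_i=1/(i(i+1))$ and define $F_i$ by (A-5). Give $\phi_i$ weight $e^{F_i(0)}$, give $\chi_i$ the geometric mean of the weights of $\phi_{i-1}$ and $\phi_i$, and normalize.

Let $V'_s=\sum_{l\le s}X_lA_l$. The posterior probability $\gamma_i$ of $\phi_i$ is proportional to $\exp(F_i(s)+2V_s)$ for even $i$, and to $\exp(F_i(s)+2V'_s)$ for odd $i$. The posterior probability of $\chi_i$ is exactly $\sqrt{\gamma_{i-1}\gamma_i}$. This is at most $e^{-|Q_i(s)|/2}$, where

$$Q_i(s)=\log(\gamma_i/\gamma_{i-1})=\Delta_i(s-s_i)\pm2(V_s-V'_s).$$

Hence

$$D_W(k)\le\sum_i\sum_{s<k}e^{-|Q_i(s)|/2}.$$

The walk $Q_i$ has drift $\Delta_i$ and steps bounded by 5. By Hoeffding's inequality and the strong Markov property, its expected number of visits to any unit interval is $O(\Delta_i^{-2})$. So index $i$ contributes $O(i^4)$ in expectation, however large $s_i$ is.

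If $s_i>2k$, the mean of $Q_i(s)$ is at most $-\Delta_is_i/2$ for $s<k$. Hoeffding's inequality then bounds the expected contribution by $2s_i\exp(-c\Delta_i^2s_i)$. This is summable because $s_i\ge(3/2)^i$. Therefore $ED_W(k_n)=O(n^5)$, and (c) follows from (3).

For (b), take $s_i\in[1.2k_n,1.8k_n]$. The window $[0.9s_i,1.1s_i]$ lies in $[k_n,2k_n)$. With probability tending to 1, both $|V_s|$ and $|V'_s|$ are at most $s_i^{2/3}$ throughout it. Since $\Delta_l\ge c/\log^2s_l$, the walk $Q_i$ then passes from negative to positive values in the window. So $|Q_i(s)|\le5$ at some $s$ there.

Throughout the window,

$$F_l\le F_{i-1}-\Delta_{i-1}s_i/5\quad(l\le i-2),\qquad F_l\le F_i-\Delta_ls_l/5\quad(l\ge i+1).$$

On the same event, then, $\sum_{l\notin\{i-1,i\}}\sqrt{\gamma_l}\to0$ uniformly over the window. The atoms $\phi_{i-1},\phi_i,\chi_i$ thus carry posterior mass $1-o(1)$. When $|Q_i(s)|\le5$, the mass of $\chi_i$ is at least $(1-o(1))/(1+2\cosh2.5)>1/14$. The forecast then exceeds $1/2$ by more than $1/420$.

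So (b) holds with $\varepsilon=1/500$. Lemma 2 applies on the event $\theta=\theta_0$, which has probability $1-\delta$. ∎
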